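# A trimmed tensor criterion for global convergence in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the tensor criterion of Fougereux, Josz and Li for a benign phase retrieval landscape only needs to hold after nearly orthogonal measurements, of arbitrary size, are set aside. As a consequence, $O(\log n\log\log n)$ coded diffraction patterns make the least-squares landscape benign for all signals at once, and gradient descent converges from almost every initial point. For the Walsh–Hadamard transform, this number of patterns is also necessary.

## 1 Introduction

Phase retrieval asks for a vector $x^\natural\in\mathbb C^n$, given vectors $a_1,\dots,a_m\in\mathbb C^n$ and the intensities
$$y_i=|a_i^*x^\natural|^2,\qquad i=1,\dots,m.$$
It arises whenever a detector records only the modulus of a wave. In coded diffraction imaging, the signal is multiplied by $L$ masks and the Fourier intensities of each product are recorded, so that $m=nL$.

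The simplest algorithm is gradient descent on the least-squares loss. Fougereux, Josz and Li [7] proved that this loss has a benign landscape, and that gradient descent converges globally, when the fourth moment tensor of the $a_i$ is close to the Gaussian one. Their hypothesis does not involve $x^\natural$, so it certifies a measurement device for every signal. However, it requires $m\gtrsim n^2$ as soon as one vector has $\|a_i\|^2\asymp n$. In coded diffraction, this means at least order $n$ masks.

In this paper we obtain the same conclusions under a much weaker deterministic hypothesis, which is still independent of the signal. It holds with $O(\log n\log\log n)$ random masks, and with $O(n)$ independent sub-Gaussian measurements. The factor $\log\log n$ cannot be removed in general: with fewer Walsh–Hadamard patterns, the conclusion itself fails for some signal.

## 2 Problem formulation and related work

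**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathrm i=\sqrt{-1}$. The matrix $A$ has rows $a_i^*$. The average over $i\in[m]$ is denoted by $\hat{\mathbb E}$, and $|v|_p=(\hat{\mathbb E}|v_i|^p)^{1/p}$ for $v\in\mathbb C^m$. Positive constants $C,c$ may change from line to line. They are absolute in deterministic statements, and otherwise depend only on the law of the variable $d$ below.

### 2.1 Problem formulation

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and consider
$$f(x)=\sum_{i=1}^m\big(|a_i^*x|^2-y_i\big)^2,\qquad x_{k+1}=x_k-\alpha_k\nabla f(x_k).\tag{2.1}$$
A *second-order critical point* has zero gradient and positive semidefinite Hessian. We call the measurements *uniformly benign* if, for every $x^\natural\in\mathbb C^n$, all second-order critical points of $f$ have the form $e^{\mathrm i\theta}x^\natural$. These are then the only local minimizers, and all other critical points are strict saddles.

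Our random models use a complex random variable $d$ with
$$\mathbb Ed=\mathbb Ed^2=\mathbb E|d|^2d=0,\qquad \mathbb E|d|^2=1,\qquad\mathbb E|d|^4=2.\tag{2.2}$$
In the *coded diffraction model* [6], we also assume $|d|\le M$. The matrix $A$ stacks $FD_1,\dots,FD_L$, where $D_l=\operatorname{diag}(d_{l1},\dots,d_{ln})$ and the $d_{lj}$ are independent copies of $d$. Here $F$ is any $n\times n$ matrix with entries of modulus one and $F^*F=nI$. Examples are the discrete Fourier transform in any dimension and the Walsh–Hadamard transform.

The standard *octanary* variable takes each value in $\{\pm1,\pm\mathrm i\}/\sqrt2$ with probability $1/5$, and each value in $\sqrt3\{\pm1,\pm\mathrm i\}$ with probability $1/20$.

### 2.2 Related work

Table 1 lists the closest landscape results for the quartic loss. Apart from [7], they fix the signal before the measurements are drawn. For coded diffraction, convex recovery of a fixed signal was studied in [6, 8] and brought to the optimal $O(\log n)$ masks in [10]. The landscape theorem for this model, due to Cai, Jin, Wu and Xia [5], replaces $x$ by a matrix with order $\log^5n$ columns.

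| Work | Measurements | Sample size | Signals | Columns |
|---|---|---|---|---|
| [16] | Gaussian | $m=O(n\log^3n)$ | fixed | 1 |
| [4, 15] | Gaussian | $m=O(n\log n)$ | fixed | 1 |
| [15] | sub-Gaussian | $m=O(n)$ | fixed | $O(\log n)$ |
| [5] | coded diffraction | $L=O(\log n)$ | fixed | $O(\log^5n)$ |
| [7] | tensor criterion | needs $m\gtrsim n^2$ in these models | all | 1 |
| Theorem 3.4 | coded diffraction | $L=O(\log n\log\log n)$ | all | 1 |
| Proposition 3.5 | sub-Gaussian with (2.2) | $m=O(n)$ | all | 1 |

*Table 1: Benign landscape results for the quartic loss.*

Several of our tools have earlier sources.

- Adaptively chosen rows are erased in [5] to bound the loss from below. Here we must also account for their effect on the gradient and the Hessian. The test directions we use come from phase synchronization [13].
- Proposition 3.9 adapts Marton's coupling method [14].
- Proposition 3.10 combines the level sets of Haviv and Regev [9] with entropic descent, which Burstein, Iosevich and Krause [3] use for restricted isometry. We claim no novelty for that technique.
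- Summing levels through an off-diagonal bilinear estimate follows Keel and Tao [11].
- The lower bound uses the subspace counting of Błasiok et al. [2] and an observation from [8].

## 3 Main results

For $I\subset[m]$, define the tensors
$$\mathsf T_I(x_1,x_2,x_3,x_4)=\frac1m\sum_{i\in I}(a_i^*x_1)(a_i^*x_2)\overline{(a_i^*x_3)(a_i^*x_4)},$$
$$\mathsf S(x_1,x_2,x_3,x_4)=(x_3^*x_1)(x_4^*x_2)+(x_4^*x_1)(x_3^*x_2).$$
For standard complex Gaussian vectors, $\mathsf S=\mathbb E\mathsf T_{[m]}$.

**Definition 3.1.** The *trimmed criterion* holds with constant $\delta$ if, for every complex subspace $V\subset\mathbb C^n$ of dimension at most two, there is a set $B\subset[m]$ such that:

(i) after each is multiplied by a suitable positive number, the vectors $(a_i)_{i\in B}$ have a Gram matrix within $\delta$ of the identity in operator norm;

(ii) $|(\mathsf T_{B^c}-\mathsf S)(x_1,x_2,x_3,x_4)|\le\delta$ for all unit vectors $x_1,\dots,x_4$ of which at least two lie in $V$.

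The set $B$ is used only in the analysis. The loss always contains all $m$ measurements.

**Theorem 3.2.** *There is an absolute constant $\delta_0>0$ such that measurements satisfying the trimmed criterion with constant $\delta_0$ are uniformly benign.*

**Theorem 3.3.** *Under the same hypothesis, for every $x^\natural$ and almost every $x_0$ there is $\bar\alpha>0$ with the following property. If $\alpha_k\in(0,\bar\alpha]$ and $\sum_k\alpha_k=\infty$, then the iterates (2.1) converge to a point $e^{\mathrm i\theta}x^\natural$.*

The two main theorems of [7] follow by taking $B=\emptyset$. Indeed, after a common rescaling of the $a_i$, their hypothesis says that the real fourth moment tensor is within $\delta/4$ of the Gaussian one. Splitting each factor $a_i^*x_k$ into real and imaginary parts gives (ii) with constant $4\delta$. Evaluating at $a_i/\|a_i\|$ then gives $m\ge\|a_i\|^4/(2+4\delta)$, which is the quadratic barrier mentioned in the introduction.

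**Theorem 3.4.** *Consider the coded diffraction model with $n\ge3$.*

*(a) If $L\ge C\log n\log\log n$, then the trimmed criterion holds with constant $\delta_0$ with probability at least $1-m^{-10}$. On this event, Theorems 3.2 and 3.3 apply to all signals.*

*(b) Let $F$ be the Walsh–Hadamard matrix, let $d$ be octanary, and let $L\le c\log n\log\log n$. With probability tending to one as $n\to\infty$, there is a signal $x^\natural$ for which $f$ has a local minimizer not of the form $e^{\mathrm i\theta}x^\natural$.*

Without Fourier structure, the criterion can be met with linearly many measurements.

**Proposition 3.5.** *Let the entries of $A$ be independent copies of a sub-Gaussian variable satisfying (2.2). If $m\ge Cn$, then the trimmed criterion holds with constant $\delta_0$ with probability at least $1-Ce^{-cn}$.*

Section 3.1 gives the steps leading to Theorem 3.2, and Section 3.2 those leading to Theorem 3.4(a). The proofs are in the appendix.

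### 3.1 Landscape results

A small change of variables turns the vectors indexed by $B$ into multiples of coordinate vectors. Rotating the phase of a coordinate leaves their intensities unchanged, however large they are. This gives the following normal form.

**Proposition 3.6.** *Assume the trimmed criterion with $\delta\le1/2$. Let $x^\natural\neq0$ and let $x$ be a second-order critical point. After an invertible linear change of variables, $x$ has nonnegative real entries, and a phase shift $z$ of $x^\natural$ satisfies $\|z\|=1$ and $\rho:=z^*x\ge0$.*

*Put $t=\|x\|^2$, $\nu=2t-1$, $b_j=|z_j|$ and $\delta'=C\delta$. There are $\omega_j\ge0$ and $e\in\mathbb C^n$ such that the numbers $\mu_j=\nu+\omega_j(x_j^2-b_j^2)$ satisfy*
$$\mu_jx_j=\rho z_j+e_j,\qquad\|e\|\le\delta'\sqrt t\,\|xx^*-zz^*\|_*,\tag{3.1}$$
$$\sum_j\big(\mu_j+\delta'(1+3t)\big)\theta_j^2\ge\tfrac12(b^T\theta)^2\qquad\text{for all }\theta\in\mathbb R^n.\tag{3.2}$$

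No upper bound on the $\omega_j$ is available, but their sign is enough.

**Proposition 3.7.** *If $\delta'$ is below an absolute constant, these relations imply $x=z$.*

This proves Theorem 3.2 for $x^\natural\ne0$. If $x^\natural=0$, a critical point satisfies $\sum_i|a_i^*x|^4=0$, and (ii) gives $x=0$.

Complex phases are essential here. Over $\mathbb R^2$, adding two very large coordinate measurements creates a local minimizer near $(1,-1)$ when $x^\natural=(1,1)$.

### 3.2 Verification of the criterion

Let $\psi_K(u)=|u|^2\min(|u|^2,K)$. The criterion reduces to two scalar estimates and a restricted isometry property of $A^*$.

**Proposition 3.8.** *Let $\varepsilon\le1$ and $K\ge4K_0>0$. The trimmed criterion holds with constant $C\varepsilon$ under the following conditions.*

- *(H1) $|\hat{\mathbb E}\psi_{K_0}(a_i^*x)-2|\le\varepsilon$ for all unit $x$.*
- *(H2) $\hat{\mathbb E}\big[\psi_K(a_i^*x)\mathbf 1\{|a_i^*x|^2>K_0\}\big]\le\varepsilon$ for all unit $x$.*
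- *(H3) Either $\max_i\|a_i\|^2\le K$, or the Gram matrix of $(a_i/\sqrt n)_{i\in I}$ is within $\varepsilon$ of the identity whenever $|I|\le s:=\lceil4n/K\rceil$.*

In the coded diffraction model, set
$$\tau=20\log m,\qquad\Lambda=\log m\log L,\qquad\eta=\Lambda/L,\qquad W=A^*/m.$$
By enlarging the constant in Theorem 3.4(a), we may assume that $\eta$ and $1/L$ are below any given constant.

The next estimates are uniform over sets whose large entries have short descriptions. Let $x^{(k)}$ be obtained from $x$ by setting to zero the entries of modulus at most $2^{-k}$. A finite set $\mathcal X\subset\{x:\|x\|_\infty\le2\}$ has *cost at most $\Gamma$* if there are functions $\ell_k$ on $\{x^{(k)}:x\in\mathcal X\}$, $k\ge0$, with
$$\sum_ye^{-\ell_k(y)}\le1\quad\text{for all }k,\qquad\sum_{k\ge0}4^{-k}\ell_k(x^{(k)})\le\Gamma\quad\text{for all }x\in\mathcal X.$$

**Proposition 3.9.** *Let $\mathcal X$ be deterministic, with cost at most $\Gamma$, where $\Gamma\ge\tau$. Put $\gamma=\Gamma/L$. Each of the following holds with probability at least $1-2e^{-\tau}$, simultaneously for all $x\in\mathcal X$.*

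*(a) If $\|x\|\le R$ on $\mathcal X$, then $Ax=u'+u''$ with $|u'|_8\le CR$ and $|u''|_2\le C\sqrt\gamma$.*

*(b) If $1-2/L\le\|x\|\le1$ on $\mathcal X$, $\gamma\le1$, and $K_0\ge1$ is given, then*
$$|\hat{\mathbb E}\psi_{K_0}(a_i^*x)-2|\le C(K_0^{-1}+\gamma^{1/4}+K_0\gamma).$$

*(c) If $\sigma_1,\dots,\sigma_n$ are independent uniform signs and $\delta>0$ is given, then $\big|\sum_j\sigma_j|x_j|^2\big|\le\delta\|x\|^2+C\Gamma/\delta$.*

Sets of small cost come from quantization. Let $\mathcal Z=\{v\in\mathbb C^m:|v|_1\le1,\ |v|_2\le L^2\}$.

**Proposition 3.10.** *Let $\Phi\in\mathbb C^{n\times m}$ have entries of modulus at most $1/m$, and let $0<\delta\le1$. There is a map $q:\mathcal Z\to\mathbb C^n$ whose range has cost at most $C\Lambda/\delta^2$ and which satisfies*
$$|q(v)_j-(\Phi v)_j|\le\delta|(\Phi v)_j|+m^{-4}\qquad\text{for all }v,j.$$

These two propositions give (H1) and (H3). For (H2), bounding each dyadic level of $Ax$ separately would lose another factor $\log\log n$. We avoid this loss with the following estimate, where $N(v)=\|Wv\|+|v|_2/\sqrt L$.

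**Proposition 3.11.** *With probability at least $1-m^{-11}$, for all $v,w\in\mathbb C^m$ and $\delta\in[1/L,1]$,*
$$|\langle Wv,Ww\rangle|\le C\Big(\frac{|v|_2|w|_2}L+\frac{\sqrt\eta}\delta|v|_1|w|_2+N(v)|w|_{8/7}+\delta N(v)N(w)\Big).\tag{3.3}$$

## 4 Conclusion and discussion

The few very large measurements that keep the fourth moment tensor from concentrating do not harm the complex landscape, provided they are nearly orthogonal. This gives a signal-independent criterion that determines the order of the number of Walsh–Hadamard patterns needed for a uniformly benign landscape.

Two questions remain. For the cyclic Fourier transform with octanary masks, our arguments place this number between $\log_2n$ and $C\log n\log\log n$, and we do not know its order. Also, like the convergence theorem of [7], Theorem 3.3 gives no bound on the number of iterations.

## A Appendix

### A.1 Proof of landscape results

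#### A.1.1 Proof of Proposition 3.6

Take the set $B$ associated with $V=\operatorname{span}(x,x^\natural)$. Let $P$ have the rescaled vectors from (i) as columns, let $\Pi$ project onto the orthogonal complement of its range, and put $Q=(PP^*+\Pi)^{1/2}$. Then $\|Q^{-1}-I\|\le\delta$, and $Q^{-1}P$ has orthonormal columns.

Replace $(a_i,x,x^\natural,V)$ by $(Q^{-1}a_i,Qx,Qx^\natural,QV)$. The loss is preserved, and (ii) holds with $\delta'=C\delta$. A unitary change of basis now makes each $a_i$, $i\in B$, a multiple of a coordinate vector, and makes $x$ nonnegative. Scaling $x$ and $x^\natural$ together and shifting the phase of $x^\natural$ gives $\|z\|=1$ and $\rho\ge0$.

Put $H=xx^*-zz^*$ and $G=\hat{\mathbb E}\,(a_i^*Ha_i)a_ia_i^*$. Expanding $f(x+w)$ to second order gives
$$Gx=0,\qquad w^*Gw+2\hat{\mathbb E}\big(\operatorname{Re}\,\overline{a_i^*x}\,a_i^*w\big)^2\ge0\quad\text{for all }w.\tag{A.1}$$
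The indices in $B$ contribute $\operatorname{diag}(\omega_j(x_j^2-b_j^2))$ to $G$, for some $\omega_j\ge0$. For the other indices, diagonalize $H$ and apply (ii) to $(h,w,h,w)$ for each eigenvector $h\in V$. This gives
$$G=H+(t-1)I+\operatorname{diag}(\mu_j-\nu)+E,\qquad\|E\|\le\delta'\|H\|_*\le\delta'(1+t).$$
Thus $Gx=0$ is (3.1), with $e=-Ex$.

Next take $w=\mathrm i\theta$ with $\theta$ real. The indices in $B$ contribute nothing to the second term of the inequality in (A.1). That term therefore equals
$$\mathsf T_{B^c}(x,w,x,w)+\operatorname{Re}\mathsf T_{B^c}(w,w,x,x)\le t\|\theta\|^2-(x^T\theta)^2+2\delta't\|\theta\|^2.$$
Since $w^*Hw=(x^T\theta)^2-|z^*\theta|^2$, we obtain
$$\sum_j\big(\mu_j+\delta'(1+3t)\big)\theta_j^2\ge|z^*\theta|^2.$$
Write $z_j=b_je^{\mathrm i\phi_j}$ and $h_j=\theta_je^{\mathrm i\phi_j}$. Apply the last inequality to $\operatorname{Re}h$ and $\operatorname{Im}h$ and add. The right side is at least $\frac12|z^*h|^2=\frac12(b^T\theta)^2$, which proves (3.2). ∎

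#### A.1.2 Proof of Proposition 3.7

Put $\varepsilon=7\delta'$ and assume $\varepsilon\le1/100$.

*Step 1: $t\le2$.* If $x_j>b_j$, then $\nu x_j\le\mu_jx_j\le\rho b_j+|e_j|$. Hence
$$\|(x-b)_+\|\le\|e\|/\nu\qquad\text{whenever }\nu\ge\rho\text{ and }\nu>0.\tag{A.2}$$
If $t\ge1$, then $\nu\ge t\ge\rho$. So $\sqrt t\le1+\delta'\sqrt t(1+t)/t\le1+2\delta'\sqrt t$, and $t\le2$.

We may therefore replace $\delta'(1+3t)$ by $\varepsilon$ in (3.2). In particular, $\mu_j\ge-\varepsilon$. Since $\|xx^*-zz^*\|_*\le\min\{1+t,(1+\sqrt t)\|x-z\|\}$, we also have
$$\|e\|\le\varepsilon\min\{1,\|x-z\|\}.\tag{A.3}$$

*Step 2: $\nu,\rho\ge1/6$.* If $t<1$, take $\theta_j=b_j\mathbf 1\{x_j<b_j\}$. Then $b^T\theta=\|\theta\|^2\ge1-t$, and $\mu_j\le\nu$ on the support of $\theta$. So (3.2) gives $\nu+\varepsilon\ge(1-t)/2$. In all cases, $t\ge0.59$ and $\nu\ge1/6$.

It remains to treat $\rho<\nu$. Then (A.2) gives $b^Tx\ge t-6\sqrt2\,\varepsilon\ge1/2$. Take $\theta=x$ in (3.2) and use $\sum_j\mu_jx_j^2=\rho^2+x^Te$. This yields $\rho^2\ge1/8-4\varepsilon>1/36$.

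*Step 3: the phases agree.* If $\mu_j\ge0$, then $\rho z_j$ is within $|e_j|$ of a nonnegative number, so $|z_j-b_j|\le2|e_j|/\rho$. If $\mu_j<0$, then $\mu_j<\nu$, so $x_j<b_j$. In that case (3.1) gives $(\rho-\varepsilon)b_j\le|e_j|$, while $|z_j-b_j|\le2b_j$. Hence
$$\|z-b\|\le13\|e\|.$$

*Step 4: the moduli agree.* The number $\mu_jx_j/\nu-x_j$ is a nonnegative multiple of $x_j-b_j$. So $x_j$ lies between $b_j$ and $\mu_jx_j/\nu$. Put $\kappa=(\rho-\nu)/\nu$. By (3.1) and Step 3,
$$x-b=\kappa Db+e',\qquad\|e'\|\le C\|e\|,$$
where $D$ is diagonal with entries in $[0,1]$. On the other hand,
$$-\kappa\nu=\nu-\rho=(2x+b)^T(x-b)+(b^Tx-\rho),\qquad|b^Tx-\rho|\le C\|e\|.$$
Substituting gives $|\kappa|\big(\nu+(2x+b)^TDb\big)\le C\|e\|$. The bracket is at least $1/6$, so $|\kappa|\le C\|e\|$.

Therefore $\|x-z\|\le C\|e\|\le C\varepsilon\|x-z\|$ by (A.3). For $\varepsilon<1/C$, this forces $x=z$. ∎

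### A.2 Proof of the estimates in Section 3.2

#### A.2.1 Proof of Proposition 3.8

Let $(h_k)$ be an orthonormal basis of $V$, and set $B=\{i:\max_k|a_i^*h_k|^2>K\}$. In the first case of (H3), $B$ is empty. In the second, a subset $I\subset B$ of size $s$ would give $sK<\sum_k\sum_{i\in I}|a_i^*h_k|^2\le4n$, which is impossible. So $|B|<s$, and (i) holds.

Given $x_1,\dots,x_4$ as in (ii), extend $(h_k)$ to an orthonormal basis of a space $V'$ of dimension at most four that contains them. Let $N_i=\max_k|a_i^*h_k|^2$ over the extended basis, and let $J=\{i:N_i\le K_0\}\subset B^c$. By (H2),
$$\hat{\mathbb E}\big[N_i\min(N_i,K)\mathbf 1\{i\notin J\}\big]\le4\varepsilon.\tag{A.4}$$
For $i\notin B$, we have $\prod_k|a_i^*x_k|\le8N_i\min(N_i,K)$, because two of the $x_k$ lie in $V$. Thus $|(\mathsf T_{B^c}-\mathsf T_J)(x_1,\dots,x_4)|\le32\varepsilon$.

Let $h\in V'$ be a unit vector. Then $|a_i^*h|^2\le4N_i$, so $\psi_K(a_i^*h)=|a_i^*h|^4$ on $J$. Also $|\hat{\mathbb E}\psi_K(a_i^*h)-2|\le2\varepsilon$ by (H1) and (H2). With (A.4), the tensor $\mathsf D=\mathsf T_J-\mathsf S$ satisfies $|\mathsf D(h,h,h,h)|\le66\varepsilon$.

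Finally, take $h=\sum_k\omega_kx_k$ with the $\omega_k$ independent and uniform on the unit circle. Then
$$4\,\mathsf D(x_1,x_2,x_3,x_4)=\mathbb E\big[\bar\omega_1\bar\omega_2\omega_3\omega_4\,\mathsf D(h,h,h,h)\big].$$
Since $\|h\|\le4$, (ii) follows. ∎

#### A.2.2 Proof of Proposition 3.9

We treat the two signs in (b) and (c) separately. In (c), the array $(d_{lj})$ is replaced by the single row $(\sigma_j)$. Let $\mu$ be the law of one entry.

Suppose that an assertion fails on an event $\mathcal E$ of probability at least $e^{-\tau}$. On $\mathcal E$, let $X$ be the first violating element in a fixed ordering of $\mathcal X$. In this proof, all probabilities and expectations are conditional on $\mathcal E$.

*Step 1: an entropy bound.* List the entries $\xi_t=X_{\pi(t)}$ by decreasing modulus, breaking ties by index. In round $t$, reveal the label $(\pi(t),\xi_t)$, and then reveal $d_{1\pi(t)},d_{2\pi(t)},\dots$ one at a time. We use the following notation:

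- $p_t$ is the conditional probability of the observed label, given the earlier rounds;
- $\mathcal F_{lt}$ is the information available just before $d_{l\pi(t)}$ is revealed;
- $\varrho_{lt}$ is the conditional $\mu$-density of $d_{l\pi(t)}$ given $\mathcal F_{lt}$, and $h_{lt}=\int\varrho_{lt}\log\varrho_{lt}\,d\mu\ge0$.

Conditioning on $\mathcal E$ multiplies probabilities by at most $e^\tau$, and fixed labels refer to fixed distinct columns. So the record of the first $T$ rounds has density at most $e^\tau$ with respect to counting measure on labels times a power of $\mu$. That is, almost surely,
$$\prod_{t\le T}\Big(p_t\prod_l\varrho_{lt}(d_{l\pi(t)})\Big)\le e^\tau\qquad\text{for all }T.\tag{A.5}$$

Let $T_k$ be the size of the support of $X^{(k)}$. The event $X^{(k)}=y$ fixes $T_k$ and the first $T_k$ labels. Successive conditioning therefore gives
$$\mathbb E\Big[\mathbf 1\{X^{(k)}=y\}\prod_{t\le T_k}p_t^{-1}\Big]\le1.$$
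Multiply by $e^{-\ell_k(y)}$, sum over $y$, and apply Jensen's inequality. We get $\mathbb E\sum_{t\le T_k}\log(1/p_t)\le\mathbb E\ell_k(X^{(k)})$.

The event $\{t\le T_k\}=\{|\xi_t|>2^{-k}\}$ belongs to $\mathcal F_{lt}$. Taking logarithms and expectations in (A.5) at $T=T_k$ thus gives
$$\mathbb E\sum_{t\le T_k}\sum_lh_{lt}\le\tau+\mathbb E\ell_k(X^{(k)}).$$
Since $|\xi_t|^2\le4\sum_k4^{-k}\mathbf 1\{t\le T_k\}$, we conclude that $\mathbb E\sum_{l,t}|\xi_t|^2h_{lt}\le C\Gamma$.

*Step 2: a coupling.* Put $\kappa_{lt}=(1-1/\varrho_{lt}(d_{l\pi(t)}))_+$. Using fresh randomness, set $g_{lt}=d_{l\pi(t)}$ with probability $1-\kappa_{lt}$. Otherwise, draw $g_{lt}$ from the law proportional to $(1-\varrho_{lt})_+\mu$.

Given $\mathcal F_{lt}$ and the auxiliary randomness used earlier, $g_{lt}$ has law $\min(\varrho_{lt},1)\mu+(1-\varrho_{lt})_+\mu=\mu$. The elementary inequality $(r-1)_+^2/r\le2(r\log r-r+1)$ gives $\mathbb E[\kappa_{lt}^2\mid\mathcal F_{lt}]\le2h_{lt}$. Hence
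$$\mathbb E\sum_{l,t}|\xi_t|^2\kappa_{lt}^2\le C\Gamma.\tag{A.6}$$

*Proof of (c).* We have $\mathbb E\sum_t|\xi_t|^2g_{1t}=0$, since $\xi_t$ is $\mathcal F_{1t}$-measurable. So
$$\Big|\mathbb E\sum_j\sigma_j|X_j|^2\Big|\le2\,\mathbb E\sum_t|\xi_t|^2\kappa_{1t}\le\delta\,\mathbb E\|X\|^2+C\Gamma/\delta.$$
This contradicts the choice of $X$.

*Proof of (a).* Put $u=AX$ and $\tilde u_{lk}=\sum_tF_{k\pi(t)}\xi_tg_{lt}$. Let $u'$ be the conditional expectation of $\tilde u$ given the masks. Each $\tilde u_{lk}$ is a sum of martingale differences with quadratic variation at most $M^2R^2$. Jensen's and Burkholder's inequalities give the first bound below, and Parseval's identity with (A.6) gives the second:
$$\mathbb E|u'|_8^8\le\mathbb E|\tilde u|_8^8\le CR^8,\qquad\mathbb E|u-u'|_2^2\le\frac{4M^2}L\,\mathbb E\sum_{l,t}|\xi_t|^2\kappa_{lt}^2\le C\gamma.\tag{A.7}$$
By Markov's inequality, $u=u'+(u-u')$ is a decomposition as in (a) with positive probability, provided the constant in (a) is large. This is a contradiction.

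*Proof of (b).* Here $R=1$. Conditional expectation minimizes mean square error, so (A.6) and Cauchy–Schwarz give
$$\mathbb E|u'-\tilde u|_2^2\le\mathbb E|u-\tilde u|_2^2\le\frac{4M^2}L\,\mathbb E\sum_{l,t}|\xi_t|^2\kappa_{lt}\le C\sqrt\gamma.$$
The radial derivative of $\psi=\psi_{K_0}$ at radius $r$ is at most $4\min(r^3,K_0r)$. Entrywise, this gives
$$|\psi(u)-\psi(\tilde u)|\le C\big(|u'|^3|u-u'|+K_0|u-u'|^2+(|u'|^3+|\tilde u|^3)|u'-\tilde u|\big).$$
Also $0\le|\tilde u|^4-\psi(\tilde u)\le|\tilde u|^6/K_0$. By (A.7),
$$\big|\mathbb E\hat{\mathbb E}\psi(u_i)-\mathbb E|\tilde u|_4^4\big|\le C(K_0^{-1}+\gamma^{1/4}+K_0\gamma).$$

Fix a row $(l,k)$. Let $Y_t$ be the partial sums of $\tilde u_{lk}$, and put $R_t=1-\sum_{t'\le t}|\xi_{t'}|^2$. For fixed $Y,\zeta\in\mathbb C$, (2.2) gives
$$\int|Y+\zeta g|^4\,d\mu(g)=|Y|^4+4|Y|^2|\zeta|^2+2|\zeta|^4.$$
It follows that $|Y_t|^4+4|Y_t|^2R_t+2R_t^2$ is a martingale starting at $2$. As $0\le R_n\le4/L$, we get $\mathbb E|\tilde u_{lk}|^4=2+O(1/L)$. So $\mathbb E\hat{\mathbb E}\psi(u_i)$ obeys the bound in (b), contradicting the choice of $X$. ∎

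#### A.2.3 Proof of Proposition 3.10

Given $v\in\mathcal Z$, define a probability vector on $[m]\times\{\pm1,\pm\mathrm i\}$ by
$$P(i,\omega)=\frac{(\operatorname{Re}\bar\omega v_i)_+}{2m}+c_v,$$
where $c_v\in[0,1/(4m)]$ makes the total mass one. Then $v_i=2m\sum_\omega\omega P(i,\omega)$. So each of the $4n$ numbers $\pm\operatorname{Re}(\Phi v)_j$, $\pm\operatorname{Im}(\Phi v)_j$ equals $\mathbb E_Ph$ for a fixed test function $h$ with $|h|\le2$. By Jensen's inequality, the relative entropy of $P$ with respect to the uniform law is at most $\log(4m\sum P^2)\le C\log L$.

Start with $P'$ uniform and run stages $k=0,\dots,k_*$, where $k_*=\lceil\log_2(2m^4)\rceil$. Put $\lambda_k=\delta2^{-k}/4$. In stage $k$, as long as some test function has $\mathbb E_Ph-\mathbb E_{P'}h>\lambda_k$, multiply $P'$ by $e^{\lambda_kh/4}$ and normalize.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(P\|P')$ by at least $\lambda_k^2/4-2(\lambda_k/4)^2=\lambda_k^2/8$. So the numbers $n_k$ of updates satisfy
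$$\sum_k4^{-k}n_k\le C\delta^{-2}\log L.\tag{A.8}$$
After stage $k$, using $P'$ in place of $P$ gives a vector $w^k\in\mathbb C^n$ with $\|w^k\|_\infty\le2$ and $\|w^k-\Phi v\|_\infty\le\delta2^{-k-1}$.

Set $q(v)_j=w^k_j$ for the first $k$ with $|w_j^k|>2^{-k}$, and set $q(v)_j=0$ if there is no such $k$. In the first case $|(\Phi v)_j|\ge2^{-k-1}$, and in the second $|(\Phi v)_j|\le m^{-4}$. This proves the error bound. The range of $q$ is finite by (A.8).

An entry first assigned at stage $k$ has modulus at most $2^{2-k}$. Hence $q(v)^{(k)}$ is determined by the updates of stages $0,\dots,k+1$, where stages beyond $k_*$ are empty. Record these updates as a word in $4n+1$ letters, with one letter marking the end of a stage. For each $k$, these words form a prefix-free set.

Let $\ell_k(y)$ be $\log(4n+1)$ times the length of the shortest such word producing $y$. Kraft's inequality gives $\sum_ye^{-\ell_k(y)}\le1$, and
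$$\ell_k\big(q(v)^{(k)}\big)\le\log(4n+1)\Big(k+2+\sum_{k'\le k+1}n_{k'}\Big).$$
The cost bound now follows from (A.8). ∎

#### A.2.4 Proof of Proposition 3.11

For $I\subset[L]$, let $v_I$ agree with $v$ on the rows of the masks in $I$ and vanish elsewhere. Averaging over all subsets $I$,
$$\langle Wv,Ww\rangle=\sum_l\langle Wv_{\{l\}},Ww_{\{l\}}\rangle+4\operatorname{avg}_I\langle Wv_I,Ww_{I^c}\rangle.$$
We have $\|Wv_{\{l\}}\|\le M|v_{\{l\}}|_2/\sqrt L$. So the first sum has modulus at most $M^2|v|_2|w|_2/L$. For the same reason,
$$\|Wv_I\|\le M|v|_2,\qquad\operatorname{avg}_I\|Wv_I\|^2=\tfrac14\|Wv\|^2+\tfrac14\sum_l\|Wv_{\{l\}}\|^2\le CN(v)^2.\tag{A.9}$$

It suffices to treat dyadic $\delta$. Fix $I$ and condition on its masks. Apply Proposition 3.10 to $\Phi v=Wv_I/M$. For each dyadic $R\in[m^{-3},4\sqrt n]$, apply Proposition 3.9(a) to $\{q(v):\|q(v)\|\le R\}$, using the masks in $I^c$ completed by fresh masks.

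Call $I$ *good* if the resulting decompositions exist on the rows of $I^c$ for all $\delta$ and $R$. Each $I$ is good except with probability $Ce^{-\tau}\log^2m$. By Markov's inequality, with probability at least $1-m^{-11}$, all but a fraction $1/L$ of the sets $I$ are good. The others contribute at most $M^2|v|_2|w|_2/L$ to the average.

Let $I$ be good and $v\in\mathcal Z$. We have $\|Wv_I-Mq(v)\|\le\delta\|Wv_I\|+Mm^{-3}$, and we can choose $R\le C(\|Wv_I\|+m^{-3})$. Apply Hölder's inequality to the decomposition of $Aq(v)$, and absorb the terms in $m^{-3}$ into the first term below:
$$|\langle Wv_I,Ww_{I^c}\rangle|\le C\frac{\sqrt\eta}\delta|w|_2+C\|Wv_I\|\,|w|_{8/7}+\delta\|Wv_I\|\,\|Ww_{I^c}\|.$$
A general $v\ne0$ lies in $\mathcal Z$ after division by $|v|_1+L^{-2}|v|_2$. The first term then becomes at most $C(\delta^{-1}\sqrt\eta\,|v|_1+|v|_2/L)|w|_2$. Averaging over $I$ and using (A.9) proves (3.3). ∎

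### A.3 Proof of sample complexity results

Fix an absolute $\varepsilon>0$ for which Proposition 3.8 yields the constant $\delta_0$. We will use the bound
$$|\psi_K(u)-\psi_K(u')|\le4K|u-u'|(|u|+|u'|).\tag{A.10}$$

#### A.3.1 Proof of Theorem 3.4(a)

Take $K_0=\log L$ and $K=\sqrt{\Lambda L}$. Then $K\ge4K_0$ and $K/L=\Lambda/K=\sqrt\eta$.

*Condition (H1).* Let $\mathcal X$ consist of the vectors with entries in $m^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ and norm in $[1-2/L,1]$. Rounding toward zero places every unit vector within $2/L$ of $\mathcal X$.

An entry is specified by one of at most $9m^3$ pairs of position and value. So we may take $\ell_k(y)=1+|\operatorname{supp}y|\log(18m^3)$. Since $\sum_k4^{-k}|\operatorname{supp}x^{(k)}|\le\frac43\|x\|^2$, the cost of $\mathcal X$ is at most $C\log m$.

Proposition 3.9(b), (A.10) and $|Ax|_2\le M\|x\|$ now bound the error in (H1) by $C(K_0^{-1}+\eta^{1/4})\le\varepsilon$.

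*Condition (H2).* Assume (3.3). Let $x$ be a unit vector, put $u=Ax$, and let $\Psi$ be the left side of (H2). Define
$$v_i=u_i\min(|u_i|^2,K)\mathbf 1\{|u_i|^2>K_0\}.$$
Then $\Psi=x^*Wv\le\|Wv\|$.

Let $v^k$ be the part of $v$ on which $4^k<\min(|u_i|^2,K)\le4^{k+1}$, and let $\Psi_k$ be the corresponding part of $\Psi$. Only indices with $K_0/4<4^k<K$ occur, and there are at most $CK_0$ of them. We have
$$|v^k|_1\le2^{-k}\Psi_k,\qquad|v^k|_2\le2^{k+1}\Psi_k^{1/2},\qquad|v^k|_{8/7}\le|v^k|_1^{3/4}|v^k|_2^{1/4}\le C2^{-k/2}\Psi_k^{7/8}.$$
Put $r_k=|v^k|_2/\sqrt L$ and $\beta_k=|v^k|_{8/7}$. Summing geometric series gives
$$\sum_kr_k\le C\eta^{1/4}\Psi^{1/2},\qquad\sum_k\beta_k\le CK_0^{-1/4}\Psi^{7/8}.$$

First apply (3.3) to the pair $(v^k,v^k)$ with $\delta$ a small constant. Absorbing the terms in $N(v^k)$ gives
$$N(v^k)\le C\big(r_k+\beta_k+\eta^{1/4}\Psi_k^{3/4}\big).$$
Next apply (3.3) to $(v^k,v^{k'})$ for $k'\le k$, with $\delta=2^{(k'-k)/2}\ge1/L$. The second term of (3.3) is then at most $2\delta\sqrt\eta\,\Psi_k\Psi^{1/2}$. Since these values of $\delta$ are summable in $k-k'$,
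$$\Psi^2\le C\Big[\Big(\sum_kr_k\Big)^2+\sqrt\eta\,\Psi^{3/2}+\sum_kN(v^k)\sum_k\beta_k+\sum_kN(v^k)^2\Big].$$
Now use $\sum_k\Psi_k^{3/4}\le CK_0^{1/4}\Psi^{3/4}$ and $\sum_k\Psi_k^{3/2}\le\Psi^{3/2}$. We obtain
$$\Psi^2\le C\big(\eta^{1/4}+K_0^{-1/2}\big)\max(1,\Psi)^{7/4}.$$
For small $\eta$ and large $L$, this forces $\Psi\le\varepsilon$.

*Condition (H3).* If $K\ge M^2n$, the first alternative holds. Otherwise $s\le n/K'$, where $K'=K/(4+M^2)$. Every $s$-sparse $v$ with $|v|_2^2=K'L$ then lies in $\mathcal Z$. We must show that $\big|\|Wv\|^2-K'\big|\le\varepsilon K'$ for all such $v$.

Let $W'$ be an independent copy of $W$, and let $\delta$ be a small constant. Conditionally on $W$, apply Proposition 3.10 to $W/M$ and then Proposition 3.9(c). This gives
$$\Big|\sum_j\sigma_j|(Wv)_j|^2\Big|\le C\delta\|Wv\|^2+C\Lambda/\delta^3\qquad\text{for all }v\in\mathcal Z,$$
and likewise for $W'$. The rows of $W$ are independent, so randomly exchanging corresponding rows of $W$ and $W'$ preserves their joint law. Thus, with probability at least $1-4e^{-\tau}$,
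$$\big|\|Wv\|^2-\|W'v\|^2\big|\le C\delta\big(\|Wv\|^2+\|W'v\|^2\big)+C\Lambda/\delta^3\qquad\text{for all }v\in\mathcal Z.\tag{A.11}$$

Suppose that (H3) fails, and choose a violating $v$ as a function of $W$. Given $W$, the variable $\|W'v\|^2$ has mean $K'$ and is a sum of independent terms in $[0,M^2]$. By Chebyshev's inequality, it lies within $\varepsilon K'/2$ of $K'$ with probability at least $1/2$. This is incompatible with (A.11) if $\delta$, and then $\Lambda/K=\sqrt\eta$, are small enough. So (H3) fails with probability at most $8e^{-\tau}$.

The three failure probabilities add up to less than $m^{-10}$, and Proposition 3.8 applies. ∎

#### A.3.2 Proof of Theorem 3.4(b)

If $2^L<n$, two indices $j\ne j'$ have $|d_{lj}|=|d_{lj'}|$ for all $l$. The two coordinate vectors then have the same intensities, and we are done. So assume $L\ge\log_2n$.

Define
$$\beta^2=\min_{|\xi_1|=|\xi_2|}\ \frac14\sum_{\omega^4=1}\big(|\xi_1+\omega\xi_2|-|2+\omega|\big)^2.$$
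The minimum is attained. It is positive, since a zero would require $|\xi_1|^2+|\xi_2|^2=5$ and $\bar\xi_1\xi_2=2$. Fix an integer $t\ge(35/\beta)^2$ and put $p=5^{-2t}$. Let $r=2^k$ be the largest power of two with
$$4r\log(1/p)\le(k+2)\log n.$$
Then $r\asymp\log n\log\log n$, so we may assume $L\le r$.

*Step 1: an affine subspace on which $2t$ masks align.* Index rows and columns of $F$ by $G=\mathbb F_2^{\log_2n}$, with $F_{\chi j}=(-1)^{\chi\cdot j}$. For an injective affine map $\iota:\mathbb F_2^{k+1}\to G$, let $U_1,U_2$ be the images of the two halves defined by the last coordinate. They are cosets of a subspace $U$ of size $r$.

Call $\iota$ *aligned* if, for $l\le2t$ and $j\in U_1\cup U_2$,
$$d_{lj}=\begin{cases}\mathrm i/\sqrt2&\text{if }l>t\text{ and }j\in U_2,\\1/\sqrt2&\text{otherwise.}\end{cases}$$
This has probability $p^{2r}$. Let $Z$ count the aligned maps.

The images of two independent uniform maps share $h+1$ affinely independent points with probability at most $(4r^2/n)^{h+1}$. Hence
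$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{h=0}^{k+1}\Big(\frac{4r^2}n\Big)^{h+1}p^{-2^h}\le1+\sum_{h\ge0}\Big(\frac{4r^2}{\sqrt n}\Big)^{h+1}=1+o(1).$$
The second inequality uses the choice of $r$ and the fact that $2^h/(h+1)$ is nondecreasing on the nonnegative integers.

Call $\iota$ *regular* if, for every other coset $U'$ of $U$, the matrix $(d_{lj})_{l\le2t,\,j\in U'}$ has squared norm at most $2r$. This event is independent of alignment. By Hoeffding's inequality applied to the Gram entries, it fails with probability at most $Cne^{-cr}=o(1)$.

So the expected number of aligned irregular maps is $o(\mathbb EZ)$. With probability $1-o(1)$, some map is both aligned and regular. Choose one as a function of the first $2t$ masks.

*Step 2: two points with low loss.* Let $h_1,h_2$ be the indicators of $U_1,U_2$, divided by $\sqrt r$. Put
$$x^\natural=2h_1+h_2,\qquad x'=h_1+2h_2.$$
These vectors have equal intensities under the first $2t$ masks. Indeed, rows $\chi\notin U^\perp$ vanish on both, and $|2+\omega|=|1+2\omega|$ when $|\omega|=1$.

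Each remaining mask contributes to $f(x')$ an independent term with mean $18n$, by (2.2), and variance $O(n^2)$. So $f(x')\le19m$ with probability $1-o(1)$.

*Step 3: a barrier between them.* Write $\xi_1=h_1^*x$ and $\xi_2=h_2^*x$. Suppose that $f(x)\le19m$ and $|\xi_1|=|\xi_2|$. Since $1/2\le|d|^2\le3$, we have $\|x\|^2/2\le|Ax|_2^2\le15+\sqrt{19}$. So $\|x\|\le7$.

Consider the $2tn/r$ rows with $l\le2t$ and $\chi\in U^\perp$. On them,
$$(Ax)_{l\chi}=\pm\sqrt{r/2}\,(\xi_1+\omega\xi_2)+w_{l\chi},\qquad|(Ax^\natural)_{l\chi}|=\sqrt{r/2}\,|2+\omega|\ge\sqrt{r/2}.$$
Here $\omega$ takes each value in $\{\pm1,\pm\mathrm i\}$ equally often, and $w$ comes from the other cosets. Parseval's identity on $G/U$ and regularity give $\sum|w_{l\chi}|^2\le2n\|x\|^2$.

The root mean square of $|(Ax)_{l\chi}|-|(Ax^\natural)_{l\chi}|$ over these rows is therefore at least $\sqrt r(\beta/\sqrt2-7/\sqrt t)\ge\beta\sqrt r/2$. It follows that
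$$f(x)\ge\frac{2tn}r\cdot\frac r2\cdot\frac{\beta^2r}4\ge300nr>19m,$$
which is a contradiction.

Finally, minimize the coercive function $f$ over the closed set $\{|\xi_1|\le|\xi_2|\}$, which contains $x'$. By the barrier, a minimizer has $|\xi_1|<|\xi_2|$. It is thus a local minimizer of $f$ on $\mathbb C^n$, and it is not a phase shift of $x^\natural$. ∎

#### A.3.3 Proof of Proposition 3.5

Take $K=(m/n)^{1/3}$, which we may assume large, and $K_0=K/4$. Let $K'\in\{K/8,K/4,K\}$ and let $x$ be a unit vector. Then $\mathbb E\psi_{K'}(a_i^*x)=2-O(1/K)$ and $\psi_{K'}(u)\le K|u|^2$. By Bernstein's inequality, $|\hat{\mathbb E}\psi_{K'}(a_i^*x)-2|\le\varepsilon/8$ except with probability $2e^{-cm/K^2}=2e^{-cnK}$.

Take a union bound over a $(c/K)$-net of the sphere, of size at most $(CK)^{2n}$. We have $\|A\|\le C\sqrt m$ except with probability $2e^{-cm}$. So (A.10) extends the estimate to the whole sphere, with error $\varepsilon/4$. This gives (H1). It also gives (H2), because
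$$\psi_K(u)\mathbf 1\{|u|^2>K_0\}\le2\big(\psi_K(u)-\psi_{K/8}(u)\big).$$

For (H3), let $C_1$ be a large constant. If $K\ge C_1n$, then $\max_i\|a_i\|^2\le K$ except with probability $me^{-cK}\le K^4e^{-cK}\le Ce^{-cn}$.

Otherwise $s\le Cn/K$. For fixed $v$ with $\|v\|=1$, Bernstein's inequality gives $\big|\|A^*v\|^2/n-1\big|\le\varepsilon/2$ except with probability $2e^{-cn}$. The $1/4$-nets of the unit spheres on all supports of size $s$ contain at most $\binom ms9^{2s}\le\exp(Cn\log K/K)$ points. A union bound gives (H3) for large $K$. ∎

### A.4 Proof of global convergence

We prove Theorem 3.3. By Theorem 3.2, the zero set of $f$ is bounded. So $A$ is injective and $f$ is coercive. Every gradient trajectory is therefore bounded, and converges to a critical point by Łojasiewicz's theorem (see [1]).

The time-one map of the gradient flow is smooth, with everywhere invertible Jacobian. For such a map, the points converging to fixed points at which the Jacobian has an eigenvalue of modulus greater than one form a null set [12, Theorem 2]. Strict saddles are fixed points of this kind. Hence, for almost every $x_0$, the trajectory $x(t)$ satisfies $f(x(t))\to0$.

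A polynomial has finitely many critical values. Choose $c_*>0$ below all positive critical values of $f$, and choose $T$ with $f(x(T))<c_*/2$. For small $\bar\alpha$, the iterates remain in the compact set $\{f\le f(x_0)\}$ and satisfy
$$f(x_k)-f(x_{k+1})\ge\tfrac12\alpha_k\|\nabla f(x_k)\|^2=\tfrac12\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|.$$
They form an Euler scheme, so they stay within $O(\bar\alpha)$ of the trajectory up to time $T+1$. Since $\sum_k\alpha_k=\infty$, some iterate has $f(x_k)<c_*$.

For an analytic function, a bounded sequence satisfying this descent condition converges [1, Theorem 3.2]. Its limit is critical, because $\sum_k\alpha_k\|\nabla f(x_k)\|^2<\infty$ and $\sum_k\alpha_k=\infty$. The value at the limit is below $c_*$, and is therefore zero. By Theorem 3.2, the limit is a phase shift of $x^\natural$. ∎
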